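# Limits of Acceleration for Stationary Linear Methods in Distributed Asynchronous Saddle Point Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large multi-agent mixed-integer linear programs can be approximated by the saddle point of a regularized Lagrangian with a large condition number $\chi$. Asynchronous gradient descent-ascent takes on the order of $\chi$ steps, while synchronous methods take $\sqrt\chi$. We ask how much of this gap can be closed when every primal and dual agent updates at its own times, at least once in any $B$ steps. We consider stationary linear methods with arbitrary memory whose step responses are nonnegative. For every $B\ge4$, their worst-case time over networks of any size is $\Omega(\chi^{1/2+c})$ for an absolute constant $c>0$. It is also $\Omega_B(\chi^{1-O(B^{-1/384})})$. Neither bound uses communication delays. Conversely, we construct a method in this class that handles projections and bounded delays in time $O_B(\chi^{1-\Omega(B^{-3/2})})$. The optimal exponent for the class therefore lies strictly between $1/2$ and $1$ for $B\ge4$, and it is $1-B^{-\Theta(1)}$ as $B$ grows.

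## I. Introduction

Task assignment and resource allocation in multi-agent systems lead to mixed-integer linear programs (MILPs) in which many agents share a set of constraints. Fina and Hale [1] relax such a program, regularize its Lagrangian with weights $\alpha$ and $\delta$, and compute the saddle point with a block-based asynchronous Uzawa iteration. With the constraint matrix normalized, their contraction factor per dual update is $1-O(1/\chi)$, where $\chi=1/(\alpha\delta)$. Accuracy calls for small weights, and their experiments use $\alpha\delta=10^{-7}$. The optimal synchronous complexity is of order $\sqrt\chi$ [2], [3], so a large improvement might seem available.

In this work we bound that improvement from both sides. The iteration in [1] keeps two forms of coordination: dual agents update together, and primal agents agree on the dual variable. We remove both and let all agents be partially asynchronous in the sense of [4]. We then allow each agent to replace its gradient step by any fixed linear filter of its past inputs. This is a block version of a standard class of methods [5], [6], and it includes momentum, optimism and extrapolation. Some restriction is necessary, since agents that attach round numbers to messages and wait for each other can simulate a synchronous method [7].

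Unaccelerated asynchronous price iterations are classical [8]. The closest accelerated results use different assumptions. The method in [9] samples blocks independently at random and requires delays that are small relative to the conditioning and the number of blocks, whereas our schedules are adversarial. The momentum method in [10] tolerates unbounded delays but relies on diagonal dominance. Acceleration with delayed or stale oracles is studied in [11], [12], and delayed min-max iterations are analyzed in [13]. For a common fixed delay, [14] shows that the optimal complexity of monotone problems is multiplied by the delay. Our obstruction comes from unequal update rates, and it changes the exponent of $\chi$. It is a form of parametric resonance, which [15] studies for primal-dual learning in a periodically varying environment.

In summary, we prove the following for stationary linear methods with nonnegative step responses:

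- For every $B\ge4$, the exponent $1/2$ cannot be approached, with any amount of memory (Theorem 1).
- As $B$ grows, the best exponent tends to the Uzawa exponent $1$ at a polynomial rate (Theorem 2).
- For every $B$, the exponent $1$ can be beaten with $O(\log (2B\chi))$ moving averages per primal agent, without clocks, timestamps or dual agreement (Algorithm 1 and Theorem 3).

Section II gives the model. Section III proves the lower bounds, Section IV presents and analyzes the algorithm, and Section V concludes.

## II. Preliminaries and Problem Statements

We write $\Pi_S$ for Euclidean projection onto $S$ and $i$ for the imaginary unit. The letter $C$ denotes a positive absolute constant that may change between occurrences, and $u\lesssim v$ means $u\le Cv$.

**Problem 1 (Regularized relaxed MILP).** *Find the saddle point $\hat x=(\hat z,\hat\lambda)$ of*
$$L_\kappa(z,\lambda)=c^Tz+\tfrac\alpha2\|z\|^2+\lambda^T(Az-b)-\tfrac\delta2\|\lambda\|^2$$
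*over $z\in Z=Z_1\times\dots\times Z_m$ and $\lambda\ge0$, where $\kappa=(\alpha,\delta)$ is positive.*

In [1], $Z_\ell$ is the convex hull of a mixed-integer set. We absorb the tightening vector used there into $b$. Primal agent $\ell$ owns the block $z_\ell$, dual agent $q$ owns the block $\lambda_q$, and $A_{q\ell}$ is the corresponding block of $A$.

**Assumption 1 (Problem Data).** *Each $Z_\ell$ is nonempty, compact and convex, and Slater's condition holds. The matrix $|A|$ with entries $\|A_{q\ell}\|_2$ has spectral norm at most $a$.*

We set $\chi=a^2/(\alpha\delta)$ and assume $\chi\ge1$. For scalar blocks and $A\ge0$, one can take $a=\|A\|_2$. The number of agents is unrestricted.

An agent that updates at time $k$ changes its block at time $k+1$. It uses the input
$$u_\ell=-c_\ell-\sum_qA_{q\ell}^T\lambda_q(\tau^\ell_q(k))\qquad\text{or}\qquad u_q=\sum_\ell A_{q\ell}z_\ell(\tau^q_\ell(k))-b_q .$$

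**Assumption 2 (Partial Asynchrony).** *Every primal and dual agent updates at least once in any $B$ consecutive steps. All reading times satisfy $\max\{0,k-B+1\}\le\tau(k)\le k$.*

Let $\|x\|_\kappa^2=\alpha\|z\|^2+\delta\|\lambda\|^2$. A method has *rate* $(\Gamma,T)$ if
$$\|x(k)-\hat x\|_\kappa\le\Gamma e^{-k/T}\|x(0)-\hat x\|_\kappa\tag{1}$$
for all $k\ge0$, all feasible $x(0)$, and all instances and schedules satisfying Assumptions 1 and 2. Its *halving time* is $H=\lceil T\ln(2\Gamma)\rceil$.

A method is *stationary linear* if there are real sequences $(P_j)_{j\ge0}$ and $(D_j)_{j\ge0}$, depending only on $(\alpha,\delta,a,B)$, with the following property. Consider any instance with scalar blocks and an interior saddle point. On every run that stays close enough to that point, the value of primal agent $\ell$ after updates with inputs $u_{\ell,0},\dots,u_{\ell,n}$ is
$$z_\ell(0)+\sum_{j=0}^nP_j\big(u_{\ell,n-j}-\alpha z_\ell(0)\big).\tag{2}$$
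The same holds for dual agents with $D$ and $\delta$. The treatment of active constraints is arbitrary. The gradient steps of [1] have $P_j=\gamma(1-\gamma\alpha)^j$ and $D_j=\beta(1-\beta\delta)^j$.

**Assumption 3 (Nonnegative Step Responses).** *The sums $S_n^P=\sum_{j\le n}P_j$ and $S_n^D=\sum_{j\le n}D_j$ are nonnegative for all $n$.*

When $A=0$, recursion (2) multiplies the initial error by $1-\alpha S^P_n$. Assumption 3 therefore holds whenever an uncoupled agent never gets farther from its solution than it started.

**Problem 2 (Optimal exponent).** *Let $H^*(\chi,B)$ be the least halving time of a stationary linear method satisfying Assumption 3. Determine how $H^*$ grows with $\chi$.*

## III. Lower Bounds

In this section we fix $B\ge4$ and a stationary linear method that satisfies Assumption 3 and has rate $(\Gamma,T)$. After dividing $L_\kappa$ by $a$, we have $a=1$. All blocks are scalar and all delays are zero. Each definition and lemma stated for $P$ also applies to $D$.

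We will attach a function $\Phi$ of frequency to the method. Fast convergence makes $\Phi(1/H)$ large. Stability under asynchrony keeps $\Phi$ bounded and also forces it to grow with frequency. Comparing these facts gives both lower bounds.

### A. Periodic Orbits

Let $\mathcal Jx=(-A^T\lambda,Az)$. Given a schedule, let $\mathcal G$ be the causal linear map in which each agent samples its input at its update times, convolves the samples with $P$ or $D$, and holds the result. With $y=x-x(0)$, recursion (2) becomes
$$y=\mathcal G(\mathcal Jy+f),\qquad f=\big(\mathcal J-\operatorname{diag}(\alpha I,\delta I)\big)(x(0)-\hat x).\tag{3}$$

**Lemma 1.** *The sequence $P$ is absolutely summable, and $S^P_n\ge1/(2\alpha)$ for $n\ge H$. If $\||A|\|_2<1$, then $y=\mathcal G\mathcal Jy$ has no nonzero periodic solution under any two-sided schedule with gaps at most $B$.*

*Proof.* Given $\||A|\|_2<1$, append a column $-\varsigma\mathbf 1$ with $\varsigma>0$ small, obtaining $A'$. Take
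$$Z_\ell=\operatorname{conv}\{-1,0,1\},\qquad b=-\tfrac\varsigma2\mathbf 1,\qquad c=A'^Tb/\delta .$$
This instance satisfies Assumption 1 and has the interior saddle point $(0,-b/\delta)$. By (1), runs that start near this point stay near it, and so they obey (3). By linearity, (3) satisfies (1) for every initial error. Letting $\varsigma\to0$ at each fixed $k$ shows that (3) satisfies (1) for $A$ itself.

With $A=0$ and updates at every step, we get $|1-\alpha S^P_n|\le\Gamma e^{-(n+1)/T}$. This proves the first two claims.

The matrix defining $f$ is invertible, and shifted schedules are admissible. Hence the response to any constant forcing, switched on at any time, converges exponentially, uniformly in that time and to a limit independent of it. An impulse is a difference of two such forcings, so impulse responses decay exponentially and uniformly. Any forcing that tends to zero therefore has a response that tends to zero.

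Now write a periodic solution as $y=y^-+y^+$ for $k\ge0$, where $y^-$ is due to inputs read before time $0$. Summability gives $y^-\to0$. The sequence $y^+$ is the response to the forcing $\mathcal Jy^-$, so $y^+\to0$. Thus $y=0$. ∎

Fix $\omega=2\pi/N$ with an integer $N\ge4$. A *pattern* is a sequence of integers $(k_n)_{n\in\mathbb Z}$ with gaps in $\{1,\dots,B\}$ such that $k_{n+L}=k_n+N'$ for some $L\ge1$ and some multiple $N'$ of $N$. With $P_{-1}=0$, its *gain* is
$$g=\frac1L\sum_{n=1}^Le^{-i\omega k_n}\sum_{j\ge0}(P_j-P_{j-1})\cos\omega k_{n-j}.\tag{4}$$
Let $\mathcal P_\omega\subset\mathbb C$ be the convex hull of these gains, and let $\mathcal D_\omega$ be its dual counterpart. The gain is a describing function [16]. The next lemma makes that approximation exact by choosing a matrix that discards the other harmonics.

**Lemma 2 (Forbidden Gains).** *If $g\in\mathcal P_\omega$ and $g'\in\mathcal D_\omega$, then $e^{-i\omega}gg'\notin[B^2\omega^2,\infty)$.*

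*Proof.* Write $g$ as a convex combination of pattern gains with weights $\pi_r$. Take a common period $N'$, in which pattern $r$ has $L_r$ updates. For each $r$ and each $\theta\in\mathbb Z/N'\mathbb Z$, create a primal agent that updates at the times $k^r_n-\theta$. Put $v_{r,\theta}=\sqrt{\pi_r/L_r}\,e^{i\omega\theta}$. Then $\|v\|^2=\sum_r\pi_rN'/L_r\le B$.

Feed these agents the input $\operatorname{Re}(ve^{i\omega k})$, and let $z$ be their periodic output. The output of agent $(r,\theta)$ depends on $k$ and $\theta$ only through $k+\theta$. Hence $v^*z(k)=Ge^{i\omega k}$ for some $G$. By (4), $v^*(z(k+1)-z(k))=ge^{i\omega k}$, so $G=g/(e^{i\omega}-1)$. Construct dual agents, a vector $w$, and $G'=g'/(e^{i\omega}-1)$ in the same way.

If the claim fails, then
$$GG'=-\frac{e^{-i\omega}gg'}{|e^{i\omega}-1|^2}<-B^2 .$$
Choose $\sigma\in\mathbb C$ with $|\sigma|^2GG'=-1$ and $\sigma G$ real, and set $A=\operatorname{Re}(\sigma wv^*)$. Then $\||A|\|_2\le|\sigma|B<1$.

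The dual input is $Az(k)=\sigma G\operatorname{Re}(we^{i\omega k})$, so the dual output satisfies $w^*\lambda(k)=\sigma GG'e^{i\omega k}$. Therefore
$$-A^T\lambda(k)=-\operatorname{Re}\big(\bar\sigma vw^*\lambda(k)\big)=\operatorname{Re}(ve^{i\omega k}).$$
This is the original input. We have found a nonzero periodic solution, contrary to Lemma 1. ∎

### B. The Gain Envelope

Fix once and for all a random variable $V$ with a smooth density supported in $[1,2]$. For $\operatorname{Re}s\ge0$, define
$$p(s)=\mathbb E\sum_{j\ge0}(P_j-P_{j-1})e^{-sjV}=\sum_{n\ge0}S^P_n\,\mathbb E\big[(1-e^{-sV})^2e^{-snV}\big].\tag{5}$$
The second form follows by summation by parts. The function $p$ is bounded and continuous on the closed half-plane and analytic inside it. It satisfies $p(0)=0$, $p(\bar s)=\overline{p(s)}$, and $p(s)>0$ for $s>0$. For $\xi\ge0$, define
$$\Phi_P(\xi)=\sup_{s>0}\,p(s)\min\{1,\xi/s\},\qquad\Phi=\Phi_P\Phi_D .$$
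Then $\Phi_P$ is nondecreasing and $\Phi_P(\xi)/\xi$ is nonincreasing.

**Lemma 3.** *We have $|p(s)|\lesssim\Phi_P(|s|)$ for $\operatorname{Re}s\ge0$, and $\Phi_P(\xi)\lesssim\Phi_P(1)$ for all $\xi$.*

*Proof.* For $0<s\le1$, Assumption 3 and (5) give
$$p(s)\ge\tfrac14s^2\sum_nS^P_ne^{-2ns}.\tag{6}$$
Let $\eta\ne0$ be real and put $\xi=\min\{1,|\eta|\}$. Taking $s=2^{-j}\xi$ in (6) gives
$$\sum_{n\le2^j/\xi}S^P_n\lesssim4^j\Phi_P(\xi)/\xi^2\qquad(j\ge0).$$
At $s=i\eta$, the last expectation in (5) has modulus at most $C\xi^2(1+n\xi)^{-3}$. This follows from three integrations by parts, after expanding the square if $|\eta|>1$. Summing over dyadic ranges of $n$ gives $|p(i\eta)|\lesssim\Phi_P(\xi)$.

The maximum principle for bounded analytic functions now gives $|p|\lesssim\Phi_P(1)$, which proves the second claim. Applied to $p(s)/(1+s/\xi')$, it gives $|p(s)|\lesssim\Phi_P(\xi')(1+|s|/\xi')$ for every $\xi'>0$. Take $\xi'=|s|$. ∎

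**Lemma 4.** *We have $\Phi(1/H)\gtrsim\chi/H^2$, and $\Phi(\xi)\lesssim1$ for all $\xi$.*

*Proof.* Lemma 1 and (6) give $p(1/H)\gtrsim1/(\alpha H)$. Multiplying by the dual bound proves the first claim.

For the second claim, use $B=N=4$, whose schedules are admissible. Every periodic sequence of residues modulo $4$ is then realized by a pattern. Given an $L$-periodic sequence $\varsigma_n=\pm1$, choose $e^{i\omega k_n}=\frac{1+i}2+\frac{1-i}2\varsigma_n\in\{1,i\}$. Since $\sum_j(P_j-P_{j-1})=0$, the gain is $(1+i)h/4$, where
$$h=\frac1L\sum_{n=1}^L\sum_j(P_j-P_{j-1})\varsigma_n\varsigma_{n-j}.$$
Fix $s>0$. Draw $V$, then draw a stationary symmetric Markov chain of signs with correlations $e^{-sV|j|}$, and repeat its first $L$ terms periodically. Dominated convergence gives $\mathbb Eh\to p(s)$ as $L\to\infty$. Hence some pattern has $h\ge\frac12\sup_{s>0}p(s)$.

Choose $h'$ likewise for $D$. Then $e^{-i\omega}gg'=hh'/8$, and Lemma 2 gives $hh'\lesssim1$. ∎

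Next we show that sublinear growth of $\Phi_P$ produces a frequency at which $p$ has a large real part.

**Lemma 5.** *For $\xi>0$ and $M\ge2$, let*
$$\mu=\max_{0\le\eta\le M^2\xi}\frac{\operatorname{Re}p(i\eta)}{\Phi_P(\xi)\max\{1,\eta/\xi\}}\ge0 .$$
*Then $\Phi_P(M\xi)\ge\big(1-C\mu\ln M-CM^{-2}\big)M\Phi_P(\xi)$.*

*Proof.* Put $\xi'=M\xi$. For $0<s<\xi'$, the Poisson formula gives
$$p(s)-\frac s{\xi'}p(\xi')=\frac2\pi\int_0^\infty\operatorname{Re}p(i\eta)\,\frac s{s^2+\eta^2}\,\frac{\xi'^2-s^2}{\xi'^2+\eta^2}\,d\eta .$$
The kernel is positive. After division by $\Phi_P(\xi)$, the ranges $[0,\xi]$, $[\xi,M^2\xi]$ and $[M^2\xi,\infty)$ contribute at most $\mu$, $C\mu(s/\xi)\ln M$ and $C(s/\xi)M^{-2}$. The last bound uses Lemma 3. Thus
$$p(s)\min\{1,\xi/s\}\le\Phi_P(\xi')/M+C(\mu\ln M+M^{-2})\Phi_P(\xi).$$
For $s\ge\xi'$, the left side is at most $\Phi_P(\xi')/M$ by definition. Take the supremum over $s$. ∎

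We now build patterns from smooth functions. For a periodic function $X(t)=\sum_\eta\hat X(\eta)e^{i\eta t}$, let $\|X\|_2$ be its root mean square, and put
$$G(X)=\sum_\eta p(i\eta)\,\widehat{\operatorname{Re}X}(\eta)\,\overline{\hat X(\eta)},\qquad\|X\|_P^2=\sum_\eta\Phi_P(|\eta|)\,|\hat X(\eta)|^2 .$$
For Lipschitz $X$ and any $\xi>0$, the monotonicity properties of $\Phi_P$ give
$$\|X\|_P^2\le\Phi_P(\xi)\big(\|X\|_2^2+\xi^{-2}\|X'\|_2^2\big).\tag{7}$$

**Lemma 6 (Realization).** *Let $\omega\le1$, and let $\psi$ be Lipschitz with $\omega\le\psi'\le B\omega/2$. Suppose $e^{i\psi}$ and $X$ have a common period. With $E=\|e^{i\psi}-X\|_P+\sqrt{\omega\Phi_P(\omega)}$,*
$$\operatorname{dist}(G(X),\mathcal P_\omega)\lesssim E\,(\|X\|_P+E).$$

*Proof.* Let $X_1=\exp(i\omega\lfloor\psi/\omega\rfloor)$. If $v\in[1,2]$ is a rational multiple of the period, then $k_n=\lfloor\psi(t+nv)/\omega\rfloor$ is a pattern for every $t$. The average of its gain over $t$ is
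$$\sum_j(P_j-P_{j-1})\operatorname{mean}_t\big[\overline{X_1(t)}\operatorname{Re}X_1(t-jv)\big].$$
This expression is continuous in $v$, so it lies in the closure of $\mathcal P_\omega$ for every $v\in[1,2]$. Its expectation at $v=V$ lies there too, and equals $G(X_1)$ by Parseval's identity.

Since $|X_1-e^{i\psi}|\le\omega$, Lemma 3 gives $\|X_1-e^{i\psi}\|_P^2\lesssim\omega^2\Phi_P(1)\le\omega\Phi_P(\omega)$. Hence $\|X_1-X\|_P\lesssim E$. Lemma 3 and the Cauchy–Schwarz inequality give the stated bound on $|G(X_1)-G(X)|$. ∎

Both theorems use the slowly oscillating phase $\beta_\phi(t)=\phi-\pi/2+r\cos\eta t$ with $r$ small. The first-order expansion of $e^{i\beta_\phi}$ in $r$ is $X_\phi=-ie^{i\phi}+re^{i\phi}\cos\eta t$, and
$$G(X_\phi)=h(1+e^{-2i\phi}),\qquad h=\tfrac14r^2\operatorname{Re}p(i\eta).\tag{8}$$
These values trace a circle as $\phi$ varies. We will use the following consequence of separation by a line. If a convex set is within distance $d$ of every point of a circle of radius $h$, it contains the concentric open disc of radius $h-d$.

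### C. Full Acceleration Is Impossible

**Lemma 7.** *There is an absolute constant $R>1$ such that, if $0<\xi\le R^{-7}$ and $\Phi(\xi)\ge\xi$, then $\Phi(R^3\xi)\ge2\Phi(\xi)$.*

*Proof.* We use only schedules with $B=4$. Implicit constants are independent of $R$, which is chosen last. Suppose the claim fails. Divide all primal gains, $p$ and $\Phi_P$ by $\Phi_P(\xi)$, and normalize the dual side likewise. Then $\Phi_P,\Phi_D\le2$ on $[0,R^3\xi]$.

*Step 1: discs of gains.* Lemma 5, with $M$ a large absolute constant, gives $0<\eta\lesssim\xi$ with $\operatorname{Re}p(i\eta)\gtrsim1$. By continuity we may take $\eta$ rational. Let $Q(t)=\sum_{|j|\le2}Q_je^{ij\eta t}$ be the second-order expansion of $e^{i\beta_\phi}$ in $r$. The numbers $|Q_j|=|Q_{-j}|$ do not depend on $\phi$, and $G(Q)=G(X_\phi)+O(r^4)$. Let
$$Y(t)=\frac{1+10e^{it}}{10+e^{it}}=\frac1{10}+\sum_{l\ge1}Y_le^{ilt}.$$
Then $|Y|=1$, $|Y_l|\le10^{1-l}$, and $(\arg Y)'\in[9/11,11/9]$.

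For rational $\Omega\in[R\xi,R^3\xi]$, choose $\omega=2\pi/N$ with $1.4\le\Omega/\omega\le1.5$. For large $R$, the phase $\psi(t)=\beta_\phi(t)+\arg Y(\Omega t)$ has slope in $[\omega,2\omega]$. Put $X(t)=Q(t)Y(\Omega t)$. Inequality (7) at $\Omega$ gives $\|e^{i\psi}-X\|_P\lesssim r^3$ and $\|X\|_P\lesssim1$.

The frequencies $l\Omega+j\eta$ with $l\ge1$ are distinct and exceed $2\eta$. Therefore
$$G(X)=f_P(i\Omega)+\frac h{100}e^{-2i\phi}+O(r^4),$$
where
$$f_P(s)=\frac h{100}+\frac12\sum_{l\ge1}\sum_{|j|\le2}|Y_lQ_j|^2\,p(ls+ij\eta).$$
By Lemma 6, $\mathcal P_\omega$ is within $C(r^3+\sqrt\omega)$ of every point of the circle with center $f_P(i\Omega)$ and radius $h/100$. Here $h\gtrsim r^2$ and $\omega\le R^{-4}$. Fix $r$ to be a small absolute constant. For large $R$, the set $\mathcal P_\omega$ then contains a disc of absolute radius $\rho>0$ about $f_P(i\Omega)$, where we take $\rho\le h/200$.

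*Step 2: the centers.* The function $f_P$ does not depend on $\Omega$. It is continuous on the half-annulus
$$\mathcal A=\{s:\operatorname{Re}s\ge0,\ R\xi\le|s|\le R^3\xi\}$$
and analytic inside it. Lemma 3 gives $|f_P|\lesssim1$ there.

At $s_0=R^2\xi$, the value $f_P(s_0)$ is real. Cauchy's estimate and Lemma 3 give $|p(ls_0+ij\eta)-p(ls_0)|\lesssim R^{-2}$. Since $p(ls_0)>0$, we obtain $f_P(s_0)\ge\rho$ for large $R$. Construct $f_D$ in the same way, with the same $\rho$, and put $\Psi=f_Pf_D$.

*Step 3: an omitted sector.* For a large absolute integer $n$, let $\Sigma$ be the open sector $|\arg(w-\rho^2/2)|<\pi/(2n)$. Suppose $\Psi(i\Omega)\in\Sigma$. Rotate $f_P(i\Omega)$ through the angle $\omega-\arg\Psi(i\Omega)$. This moves it by at most $C(\omega+1/n)<\rho$, so the result is some $g\in\mathcal P_\omega$. With $g'=f_D(i\Omega)\in\mathcal D_\omega$, we get
$$e^{-i\omega}gg'=|\Psi(i\Omega)|\ge\rho^2/2 .$$
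After normalization, the threshold in Lemma 2 is at most $16\omega^2/\xi\le16/R$, so this is impossible for large $R$. By continuity and conjugation, $\Psi$ omits $\Sigma$ on both straight sides of $\mathcal A$.

*Step 4: the maximum principle.* Let $U(w)=\operatorname{Re}[(w-\rho^2/2)^n]$ on $\Sigma$ and $U=0$ elsewhere. This function is continuous and subharmonic. Hence $U\circ\Psi$ is subharmonic inside $\mathcal A$, vanishes on the straight sides, and is at most $C$ on the arcs. The maximum principle gives
$$U(\Psi(s))\lesssim\operatorname{Re}\Big[(R\xi/s)^{1/2}+\big(s/(R^3\xi)\big)^{1/2}\Big].$$
At $s_0$ this implies $(\rho^2/2)^n\lesssim R^{-1/2}$, which is false for large $R$. ∎

**Theorem 1 (No Full Acceleration).** *There is an absolute constant $C$ such that, for every $B\ge4$, every stationary linear method satisfying Assumption 3 has halving time $H\ge\chi^{1/2+1/C}/C$. This holds even if (1) is required only for zero delays.*

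*Proof.* Lemma 4 gives $\chi\lesssim H^2\Phi(1/H)\lesssim H^2$. This suffices if $H<R^{14}$ or if $\Phi(1/H)\le H^{-1/2}$.

Otherwise, Lemma 7 applies at every $\xi\in[H^{-1},H^{-1/2}]$. Apply it at $\xi=R^{3j}/H$ for $0\le j\le\ln H/(6\ln R)$. Since $\Phi\lesssim1$, we get $\Phi(1/H)\lesssim2^{-\ln H/(6\ln R)}$. Hence $\chi\lesssim H^{2-1/C}$. ∎

### D. The Uzawa Exponent Is Optimal in the Limit

For large $B$, an agent can perform almost all of its updates at nearly one phase of an oscillating input. We use this to force almost linear growth of $\Phi$. Let $B$ exceed a large absolute constant, and put
$$M=(B/28)^{1/4},\qquad\varepsilon=M^{-1/96}.$$
We call $\Phi_P$ *slow at* $\xi$ if $\Phi_P(M\xi)\le\sqrt M\,\Phi_P(\xi)$.

**Lemma 8.** *Let $\Phi_P$ be slow at $\xi$, where $\omega\le\xi\le2M\omega$ and $\omega\le1/M$. Then $\mathcal P_\omega$ contains an open disc with real center $h\gtrsim\varepsilon^9\Phi_P(\xi)$ and radius $(1-C\varepsilon^3)h$.*

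*Proof.* Slowness forces $\mu\gtrsim1/\ln M$ in Lemma 5, so $\mu\ge\varepsilon$. Thus some $\eta\in(0,M^2\xi]$ has $\operatorname{Re}p(i\eta)\ge\varepsilon W$, where $\xi_1=\max\{\xi,\eta\}$ and $W=\Phi_P(\xi)\xi_1/\xi$. We also have
$$\Phi_P(\xi_1)\le W,\qquad\Phi_P(M\xi_1)\le(\xi_1/\xi)\Phi_P(M\xi)\le\sqrt M\,W.$$

Take $r=\varepsilon^4$. Divide the period $2\pi/\eta$ into equal slots of length $\tau\in[\frac12,1]\cdot M^{-1/3}/\xi_1$. Set $\psi(j\tau)=\beta_\phi(j\tau)+2\pi j$. Within each slot, give $\psi$ slope $\omega$, except on a final interval of length $1/(M\xi_1)$, where we interpolate linearly. The slope there lies in $[6M\xi_1,7M\xi_1]$. It is admissible because $7M\xi_1\le14M^4\omega=B\omega/2$.

Let $F=e^{i\psi}-e^{i\beta_\phi}$. Outside the final intervals, $|F|\le2M^{-1/3}$ and $|F'|\le2\xi_1$. The final intervals occupy a fraction at most $2M^{-2/3}$ of the period, and on them $|F|\le2$ and $|F'|\le8M\xi_1$. Inequality (7) at $M\xi_1$ gives
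$$\|F\|_P^2\lesssim M^{1/2-2/3}W=r^4W.$$
Inequality (7) at $\eta$ gives $\|e^{i\beta_\phi}-X_\phi\|_P^2\lesssim r^4W$. Moreover, $\omega\Phi_P(\omega)\le r^4W$ and $\|X_\phi\|_P^2\le r^2W$.

By Lemma 6, $\mathcal P_\omega$ is within $Cr^3W$ of every point of the circle (8). Since $h\ge r^2\varepsilon W/4$, this distance is at most $C\varepsilon^3h$. ∎

**Lemma 9.** *If $0<\xi\le1$ and $\Phi(\xi)\ge B^2\xi^2$, then $\Phi(M\xi)\ge M^{1-C\varepsilon}\Phi(\xi)$.*

*Proof.* The claim is immediate if neither factor is slow at $\xi$. Lemma 2 is symmetric in $P$ and $D$, so suppose that $\Phi_D$ is slow. Apply Lemma 5 to $P$. If $\mu\le\varepsilon$, the claim follows because $\Phi_D$ is nondecreasing and $\varepsilon\ln M$ is small. We show that $\mu>\varepsilon$ is impossible.

Suppose $\mu>\varepsilon$, let $\eta$ attain the maximum, and put $W=\Phi_P(\xi)\max\{1,\eta/\xi\}$. Choose $\omega=2\pi/N\in[\xi/(2M),\xi/M]$. We first find $g\in\mathcal P_\omega$ with
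$$\operatorname{Re}g\gtrsim\varepsilon|g|,\qquad|g|\gtrsim\varepsilon^{10}\Phi_P(\xi).\tag{9}$$

If $\eta\ge\xi/M$, apply Lemma 6 with $\psi=\eta t$ and $X=e^{i\eta t}$. It gives a point $g$ within $CM^{-1/2}W$ of $p(i\eta)/2$. This point satisfies (9), since $\operatorname{Re}p(i\eta)\ge\varepsilon W$ and $|p(i\eta)|\lesssim W$.

If $\eta<\xi/M$, Lemma 3 gives $\varepsilon\Phi_P(\xi)\lesssim\Phi_P(\xi/M)$. Then $\Phi_P$ is slow at $\xi/M$, and the center of the disc in Lemma 8 satisfies (9).

Put $\vartheta=\omega-\arg g$. Since $\omega\le1/M$, (9) gives $\cos\vartheta\gtrsim\varepsilon$. Let $h$ be the center of the disc that Lemma 8 provides for $D$ at $\xi$. The point $g'=he^{i\vartheta}\cos\vartheta$ satisfies
$$|g'-h|=h|\sin\vartheta|\le(1-\varepsilon^2/C)h,$$
so it lies in $\mathcal D_\omega$. But
$$e^{-i\omega}gg'=|g|h\cos\vartheta\ge\varepsilon^{20}\Phi(\xi)/C\ge M^{-2}B^2\xi^2\ge B^2\omega^2,$$
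which contradicts Lemma 2. ∎

**Theorem 2 (Limiting Exponent).** *There is an absolute constant $C$ such that, for every $B\ge4$, the halving time of every stationary linear method satisfying Assumption 3 obeys*
$$H^{1+CB^{-1/384}}\ge\frac{\chi}{CB^2}.$$
*This holds even if (1) is required only for zero delays.*

*Proof.* For bounded $B$, the claim follows from $\chi\lesssim H^2$ by enlarging $C$. Otherwise, put $\xi_j=M^j/H$ and $F_j=\Phi(\xi_j)/\xi_j$. Let $j\ge0$ be the first index with $\xi_j>1$ or $F_j\le B^2$. Then $M^j\le MH$, and $F_j\lesssim B^2$ by Lemma 4. Lemma 9 applies at all earlier indices, so
$$\chi/H\lesssim F_0\le M^{C\varepsilon j}F_j\lesssim B^2(MH)^{C\varepsilon}.$$
Finally, $M^\varepsilon\lesssim1$ and $\varepsilon\lesssim B^{-1/384}$. ∎

## IV. Distributed Algorithm

We now show that a polynomial improvement on the Uzawa iteration exists for every $B\ge1$. Blocks may be vectors, constraints may be active, and all delays in Assumption 2 are allowed. Auxiliary symbols from Section III are reused.

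### A. Algorithm Definition

Dual agents take projected gradient steps. Each primal agent computes a best response that is pulled toward moving averages of its own iterates at dyadic time scales. This imitates a fractional-order filter, in the spirit of [17].

For a large absolute constant $C_0$, put $\epsilon_1=1/(C_0\sqrt B)$ and $\epsilon=\epsilon_1/(C_0B)$. Let $J$ be the least integer with $(2+2\epsilon)^J\ge C_0^4B^2\chi$. For $0\le j<J$, define
$$\theta_j=2^{j-J},\quad w_j=\epsilon(1+\epsilon)^j,\quad W=1+\sum_jw_j=(1+\epsilon)^J,\quad\mu=\epsilon_1B2^J .$$

> **Algorithm 1**
>
> **Initialize:** $z(0)\in Z$, $\lambda(0)\ge0$, and $\bar z_{\ell,j}=z_\ell(0)$ for all $\ell,j$.
>
> **When primal agent $\ell$ updates:**
> 1. $\bar z_{\ell,j}\leftarrow\bar z_{\ell,j}+\theta_j(z_\ell-\bar z_{\ell,j})$ for all $j$.
> 2. $z_\ell\leftarrow\Pi_{Z_\ell}\big[(u_\ell/\alpha+\sum_jw_j\bar z_{\ell,j})/W\big]$.
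> 3. Communicate $z_\ell$.
>
> **When dual agent $q$ updates:**
> 1. $\lambda_q\leftarrow\Pi_{\ge0}\big[(u_q/\delta+\mu\lambda_q)/(1+\mu)\big]$.
> 2. Communicate $\lambda_q$.

This method is stationary linear with $P_j,D_j\ge0$, so it satisfies Assumption 3.

### B. Convergence Analysis

Rescale $z$ and $\lambda$ so that $\alpha=\delta=1$ and $a=\sqrt\chi$. Put
$$\sigma=2^{-J}/B,\qquad\nu=\epsilon_1\sigma/4,\qquad E_0=\|x(0)-\hat x\|.$$
Over any $n$ consecutive steps, the $j$th average forgets its old value by a factor of at most
$$(1-\theta_j)^{\lfloor n/B\rfloor}\le2e^{-\theta_jn/B},\qquad\text{where }\theta_j/B\ge4\nu.\tag{10}$$

We first replace the initial condition by a disturbance. Consider a run that rests at the saddle point until time $0$, with every agent updating at every negative time. From time $0$ on, add a disturbance $f$ to the inputs so that each update of $z_\ell$ or $\lambda_q$ returns the same value as in the true run. Hold $f$ constant between updates.

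This disturbance accounts for reads of initial values, for the term $\mu\lambda_q(0)$ in each first dual update, and for the initial values of the averages. The first two effects vanish after time $3B$, and the third decays by (10). Thus $f(k)=0$ for $k\le0$, and
$$\|f(k)\|\lesssim(a+\mu+W)e^{-2\nu k}E_0 .\tag{11}$$

From now on, $z$, $\lambda$ and $\bar z_j$ denote deviations from the saddle point in this two-sided run. They are bounded, because $Z$ is compact and the dual update is a contraction in $\lambda_q$. Let $\Delta v(k)=v(k)-v(k-1)$. Let $d_q(k)$ be the increment made by the last update of agent $q$ before time $k$.

Write the optimality condition of each agent's last projection, and subtract the corresponding condition at the saddle point. At every $k$ this gives
$$\begin{aligned}n_z&:=-A^T\lambda-z-\textstyle\sum_jw_j(z-\bar z_j)+e_z+f_z\in\partial I_z(z),\\ n_\lambda&:=Az-\lambda-\mu d+e_\lambda+f_\lambda\in\partial I_\lambda(\lambda).\end{aligned}\tag{12}$$
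Here $I_z(v)$ is the convex indicator of $Z-\hat z$ minus $\langle\hat n,v\rangle$, where $\hat n=-c-A^T\hat\lambda-\hat z$ is normal to $Z$ at $\hat z$. The function $I_\lambda$ is analogous. Both are convex, nonnegative, and zero at the origin.

The errors $e_z$ and $e_\lambda$ come from values that are less than $2B$ steps old. Assumption 1 gives
$$\|e_z(k)\|\le a\sum_{n=0}^{2B-1}\|\Delta\lambda(k-n)\|,\qquad\|e_\lambda(k)\|\le a\sum_{n=0}^{2B-1}\|\Delta z(k-n)\|.\tag{13}$$

Fix $k_0\ge0$, let $\varphi(k)=e^{-\nu|k-k_0|}$, and write $\tilde v=\varphi v$. Norms and inner products of sequences are taken in $\ell^2(\mathbb Z)$. Define
$$\Lambda=(\sigma^2+\Delta^*\Delta)^{1/2},\qquad\mathcal M=\Delta+\epsilon_1\Lambda .$$
Then $\|\Lambda v\|^2=\sigma^2\|v\|^2+\|\Delta v\|^2$, and $\|\mathcal Mv\|=\|\mathcal M^*v\|\le2\|\Lambda v\|$. Also,
$$\|\Delta\tilde v-\varphi\Delta v\|\le2\nu\|\tilde v\|\le\tfrac12\epsilon_1\|\Lambda\tilde v\|.\tag{14}$$

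We will test the dual relation with $\mathcal M$ and the primal relation with $\mathcal M^*$, so that the terms containing $A$ cancel. The operator $\mathcal M$ is a Zames–Falb multiplier [18], and the next lemma adapts the inequality of Willems and Brockett [19]. Adding a small multiple of $\Lambda$ to gain coercivity follows an idea of Kaplan for parabolic equations [20].

**Lemma 10.** *We have $\langle\mathcal M^*\tilde z,\tilde n_z\rangle\ge0$ and $\langle\mathcal M\tilde\lambda,\tilde n_\lambda\rangle\ge0$.*

*Proof.* Let $\mathcal Kv(k)=(v(k-1)+v(k+1))/(2+\sigma^2)$. The binomial series gives
$$\Lambda=\sqrt{2+\sigma^2}\,\Big(I-\sum_{n\ge1}c_n\mathcal K^n\Big),\qquad c_n\ge0,\quad\sum_nc_n=1.$$
Hence $\mathcal M$ has nonpositive off-diagonal entries. Since $(2+\sigma^2)\mathcal K\varphi\le2\cosh(\nu)\varphi$, the same series gives
$$\Lambda\varphi\ge\sqrt{2+\sigma^2-2\cosh\nu}\;\varphi\ge\sigma\varphi/2 .$$
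Both $\Delta\varphi$ and $\Delta^*\varphi$ are at least $-2\nu\varphi$. Thus the matrix $\Theta_{kl}=\varphi(k)\mathcal M_{kl}\varphi(l)$ has nonnegative row and column sums.

Fenchel's inequality gives $\langle\lambda(l),n_\lambda(k)\rangle\le I_\lambda(\lambda(l))+I_\lambda^*(n_\lambda(k))$, with equality when $k=l$. Both terms on the right are nonnegative and bounded. Therefore
$$\langle\mathcal M\tilde\lambda,\tilde n_\lambda\rangle\ge\sum_{k,l}\Theta_{kl}\big[I_\lambda(\lambda(l))+I^*_\lambda(n_\lambda(k))\big]\ge0 .$$
The primal claim follows in the same way from $\Theta^T$. ∎

**Lemma 11 (Dual Estimate).** *For large $C_0$, $\langle\mathcal M\tilde\lambda,\tilde\lambda+\mu\tilde d\rangle\ge\frac\mu2\|\Lambda\tilde\lambda\|^2$.*

*Proof.* First, $\langle\mathcal M\tilde\lambda,\tilde\lambda\rangle\ge\epsilon_1\sigma\|\tilde\lambda\|^2=\mu\sigma^2\|\tilde\lambda\|^2$.

Each block of $\Delta\lambda(k)$ is either zero or equal to that block of $d(k)$. Hence $\langle\varphi\Delta\lambda,\tilde d\rangle=\|\varphi\Delta\lambda\|^2$. Each increment is held for at most $B$ steps, so $\|\tilde d\|\lesssim\sqrt B\|\varphi\Delta\lambda\|$. By (14),
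$$\langle\mathcal M\tilde\lambda,\tilde d\rangle\ge\|\Delta\tilde\lambda\|^2-C\epsilon_1\sqrt B\,\|\Lambda\tilde\lambda\|^2 .$$
Together these bounds give $\mu(1-C/C_0)\|\Lambda\tilde\lambda\|^2$. ∎

**Lemma 12 (Primal Estimate).** *Let $r_j=\varphi(z-\bar z_j)$. For large $C_0$,*
$$\Big\langle\mathcal M^*\tilde z,\ \tilde z+\sum_jw_jr_j\Big\rangle\ge\frac{\epsilon_1W}6\|\Lambda\tilde z\|^2 .$$

*Proof.* For the given schedule, let $\mathcal R_j$ be the linear map $\varphi v\mapsto\varphi(v-\bar v_j)$, where $\bar v_j$ is the $j$th moving average of $v$. By (10), $\bar v_j$ is obtained from $v$ by a kernel bounded by $C\theta_je^{-\theta_jn/B}$ at lag $n$.

At each step, the difference $v-\bar v_j$ is multiplied by $1-\theta_j$ if the agent updates, and is then increased by $\Delta v$. It is therefore obtained from $\Delta v$ by a kernel bounded by $Ce^{-\theta_jn/B}$. Young's inequality, $\nu\le\theta_j/(4B)$ and (14) give
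$$\|\mathcal R_jy\|\lesssim B\min\{\|y\|,\|\Lambda y\|/\theta_j\}\qquad\text{for all }y\in\ell^2.\tag{15}$$

Let $\mathfrak m$ be the spectral measure of $\Lambda$ at $\tilde z$, which is supported in $[\sigma,3]$. Split $\tilde z=y_-+y_+$ into its spectral parts on $s\le\theta_j$ and $s>\theta_j$. Put
$$N_j^2=\|y_+\|^2+\|\Lambda y_-\|^2/\theta_j^2=\int\min\{1,s/\theta_j\}^2\,d\mathfrak m(s).$$
Applying (15) to each part gives $\|r_j\|\lesssim BN_j$. The update of the average gives $\|\varphi\Delta\bar z_j\|\lesssim\theta_j\|r_j\|$. Since $\sigma\le\theta_j$, we also have $\sigma\|\tilde z\|\le\theta_jN_j$. Combining these with the first inequality in (14) yields $\|\Lambda(\tilde z-r_j)\|\lesssim B\theta_jN_j$. Therefore
$$\begin{aligned}\langle\mathcal M^*\tilde z,r_j\rangle&=\langle\mathcal M^*y_+,\tilde z\rangle-\langle y_+,\mathcal M(\tilde z-r_j)\rangle+\langle\mathcal M^*y_-,r_j\rangle\\&\ge\epsilon_1\int_{s>\theta_j}s\,d\mathfrak m-CB\theta_jN_j^2 .\end{aligned}$$

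Let $n(s)=\#\{j:\theta_j<s\}$ and $W(s)=1+\sum_{\theta_j<s}w_j=(1+\epsilon)^{n(s)}$. Summing two geometric series gives
$$\sum_jw_j\theta_j\min\{1,s/\theta_j\}^2=s\sum_jw_j\min\{\theta_j/s,\,s/\theta_j\}\le6\epsilon sW(s).$$
The left side of the claim is thus at least $(\epsilon_1-CB\epsilon)\int sW(s)\,d\mathfrak m$. For large $C_0$, the prefactor is at least $\epsilon_1/2$.

Finally, $s\le3\cdot2^{n(s)-J}$ on $[\sigma,3]$. Hence $W(s)\ge2^{n(s)-J}W\ge sW/3$, and the claim follows. ∎

**Theorem 3 (Partial Acceleration).** *Let Assumptions 1 and 2 hold. Algorithm 1 has rate $(\Gamma,T)$ with*
$$T\le CB^{7/2}\chi^{1-B^{-3/2}/C},\qquad\Gamma\le CT^{5/2},$$
*for an absolute constant $C$. In particular, its halving time is $O(T\ln T)$.*

*Proof.* Let $X=\|\Lambda\tilde z\|$ and $Y=\|\Lambda\tilde\lambda\|$. Add the inequalities in Lemma 10 and substitute (12). The coupling terms cancel, since $\langle\mathcal M^*\tilde z,A^T\tilde\lambda\rangle=\langle\mathcal M\tilde\lambda,A\tilde z\rangle$. Lemmas 11 and 12, together with (13) and (14), give
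$$\frac{\epsilon_1W}6X^2+\frac\mu2Y^2\le CB\sqrt\chi\,XY+2(X+Y)\|\tilde f\|,$$
where $C$ does not depend on $C_0$. The choice of $J$ gives $\epsilon_1W\mu\ge C_0^2B^2\chi$. For large $C_0$, the first term on the right is therefore at most half of the left side. Since $W\ge1$ and $\mu\ge\epsilon_1$, we obtain $X+Y\lesssim\|\tilde f\|/\epsilon_1$.

Put $T=1/\nu$, and note that $a,\mu,W\le T$. Using (11) and $\varphi(k)\le e^{\nu(k-k_0)}$, we find
$$\|z(k_0)\|+\|\lambda(k_0)\|\le\frac{X+Y}\sigma\lesssim T\|\tilde f\|\lesssim T^{5/2}e^{-k_0/T}E_0 .$$
The true iterates equal those of the two-sided run for $k_0\ge B$. Before then they differ by at most $E_0$, and $B\le T$. This proves (1) with $\Gamma\lesssim T^{5/2}$.

Since $2+2\epsilon\ge2^{1+\epsilon}$, minimality of $J$ gives $2^J\le2C_0^4B^2\chi^{1-\epsilon/2}$. Substituting this into $T=4C_0B^{3/2}2^J$ completes the proof. ∎

The proof remains valid with $\epsilon=0$. In that case the agents take the gradient steps of [1] with $\gamma=1/\alpha$ and $\beta=1/(\delta(1+\mu))$. They converge to the exact saddle point with $T\lesssim B^{7/2}\chi$, without dual agreement.

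Theorems 1–3 together give the following answer to Problem 2.

**Corollary 1.** *There is an absolute constant $C$ such that, for each $B\ge4$, every limit point $e$ of $\ln H^*(\chi,B)/\ln\chi$ as $\chi\to\infty$ satisfies*
$$\max\Big\{\frac12+\frac1C,\ 1-CB^{-1/384}\Big\}\le e\le1-\frac{B^{-3/2}}C .$$

## V. Conclusion

We bounded the acceleration available to stationary linear methods with nonnegative step responses when both primal and dual agents are partially asynchronous. For $B\ge4$, the best exponent of the condition number lies strictly between the synchronous exponent and the Uzawa exponent. It approaches the latter polynomially in $B$.

The results are asymptotic. Theorem 2 improves on Theorem 1 only for very large $B$, and we do not claim a practical speedup for Algorithm 1. The lower bounds do not cover methods that use timestamps, time-varying coefficients, or the dual synchronization in [1]. It remains open to find the exact power of $B$, to prove lower bounds for $B=2,3$, and to remove Assumption 3.
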